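\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\pP}{p^{\mathrm{post}}}
\newcommand{\pM}{p^{\mathrm{mode}}}
\newcommand{\pL}{p^{\mathrm{Lap}}}

\title{The Laplace Predictive of a Mat\'ern-3/2 Logistic Gaussian Process\\
Can Lose Nearly $N^{3/5}$ Nats per Test Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
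A logistic Gaussian process can predict by averaging densities over its latent posterior
or over the Laplace approximation of that posterior. Paulin, Jung and Bencz\'ur measured a
gap of $0.12$ nats between the two in finite runs. We determine how large the gap can be
when both averages are exact. The setting is one-dimensional density estimation with the
untruncated Mat\'ern-3/2 prior, at hyperparameters that maximise the exact marginal
likelihood over a polynomially large range. For an explicit $C^\infty$ bimodal density of
compact support, with variance and length scale both learned, the posterior predictive and
the density at the posterior mode converge at a polynomial rate. The total variation
distance of the Laplace predictive from the truth nevertheless tends to one. When the
length scale is fixed or bounded below, we find the worst-case exponent. With $N$
observations and probability tending to one, the log-score gap at a new point is
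$O(N^{3/5})$ for every bounded density, and for every $\epsilon>0$ there is a bounded
density for which it exceeds $N^{3/5-\epsilon}$.
\end{abstract}

\section{INTRODUCTION}

A Bayesian density estimator predicts by averaging densities over its posterior. Replacing
the posterior by a Gaussian changes this average, and normalisation can amplify the change.
One upward excursion of the log-density, anywhere in the domain, takes mass from every test
point. An approximation can therefore be accurate wherever there are data and still predict
badly there.

For the logistic Gaussian process (LGP) of \citet{leonard} and \citet{lenk}, the usual
Gaussian approximation is Laplace's. It was developed by \citet{rv}, who add an
importance-sampling correction, and it is one of the inference modes of \citet{gautier}.
\citet{pjb} sample the latent posterior instead, and learn the hyperparameters from
Fisher's identity for the exact marginal likelihood. Their main practical argument for
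sampling is predictive: at common hyperparameters, the Laplace predictive lost $0.12$ nats
on a test problem. They caution that their runs do not establish a gap at convergence.
Earlier, \citet{ctk} saw that Laplace draws from a closely related model put spurious
``wisps'' of mass in data-poor regions of small samples, and explained them by a scaling
argument. The mechanism studied here is theirs. The rigorous results we know concern other
regimes. \citet{vz} and \citet{rs} treat the exact LGP posterior, with fixed and with
learned hyperparameters, for densities bounded away from zero. \citet{bts} and
\citet{katsevich} give lower bounds on the Laplace error in fixed and in growing finite
dimension.

We show that the wisps can take all of the predictive mass as the sample grows, and we find
how much this can cost. We use the response prior of \citet{pjb} with smoothness $3/2$,
without truncation or covariates. Hyperparameters maximise the exact marginal likelihood, so
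the Laplace approximation enters only at prediction. Our contributions are:
\begin{itemize}
\setlength\itemsep{0pt}
\item a fixed $C^\infty$ density for which, with both hyperparameters learned over a
polynomial range, the Laplace predictive becomes singular to the truth, although the exact
predictive and the mode are consistent (Theorem~\ref{thm:smooth});
\item for length scales bounded below, the exact worst-case exponent $3/5$ of the
log-score gap over bounded densities (Theorem~\ref{thm:sharp});
\item the order of the learned prior scale in these examples, where zeros of the density
force it to diverge, and a bound on the cost of Laplace averaging that holds for every data
set (Section~\ref{sec:why}).
\end{itemize}

\section{THE MODEL AND THREE PREDICTIVES}
\label{sec:model}

\paragraph{Prior.}
Let $U_1,\dots,U_N$ and a test point $U_0$ be independent with law $P_0$ and density $p_0$
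on $[0,1]$. A function $g$ on the circle $\T=\R/2\mathbb Z$ defines the density
$p_g=e^g/\int_0^1e^g$, with law $P_g$ and log-likelihood
$\LL(g)=\sum_{i=1}^N\log p_g(U_i)$. The prior $\Pi_\theta$, $\theta=(\tau,\kappa)$, is the
law of
\begin{equation}
g(u)=\sum_{k\ge1}A_k(\xi_k\cos\pi ku-\xi_k'\sin\pi ku),\qquad
A_k=\frac{\tau}{\kappa^2+\pi^2k^2},
\label{eq:prior}
\end{equation}
with independent standard normal $\xi_k,\xi_k'$. This is the periodised Mat\'ern-3/2 process
with variance $\sigma^2$ and length scale $\ell$, where $\kappa=\sqrt3/\ell$ and
$\tau^2=4\sigma^2\kappa^3$. We allow the limit $\kappa=0$. With $\bar v$ the mean of $v$
over $\T$, the squared Cameron--Martin norm is $Q(v)/\tau^2$, where $Q(v)=Q(v,v)$ and
\[
Q(f,v)=\int_\T f''v''+2\kappa^2f'v'+\kappa^4(f-\bar f)(v-\bar v).
\]

\paragraph{Hyperparameters.}
Let $\hat\theta=(\hat\tau,\hat\kappa)$ be any measurable maximiser of
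$m(\theta)=\int e^{\LL}d\Pi_\theta$ over $\Theta_N=[N^{-1},N^2]\times\K$. The set $\K$ is
either $[0,N^{1/4}]$ or a fixed compact subset of $[0,\infty)$. The second choice covers a
fixed length scale and a length scale learned subject to $\ell\ge\ell_0>0$.

\paragraph{Predictives.}
The posterior predictive $\pP$ is the posterior mean of $p_g$, which is what a converged
exact sampler returns. As in \citet{silverman}, the mode is, up to a constant, the unique
minimiser $f$ over the Sobolev space $H^2(\T)$ of
\begin{equation}
-\sum_{i=1}^Nf(U_i)+\int_0^1e^f+\frac{Q(f)}{2\tau^2}.
\label{eq:mode}
\end{equation}
It satisfies $\int_0^1e^f=N$, and we put $\pM=p_f$. Let $W$ be the centred Gaussian process
with Cameron--Martin norm
\[
\lVert v\rVert_f^2=\frac{Q(v)}{\tau^2}+\int_0^1e^fv^2 .
\]
The Hessian of the negative log-posterior at the mode is the form
$Q(v)/\tau^2+N\Var_{\pM}(v)=\min_{c\in\R}\lVert v+c\rVert_f^2$. Modulo constants, $f+W$ is
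therefore the Laplace approximation, and its predictive is $\pL=\E_W\,p_{f+W}$. The gap in
log-score at the test point is
\[
\Delta_N=\log\pP(U_0)-\log\pL(U_0).
\]

\paragraph{Notation.}
We write $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $L=\log N$. ``With high probability''
means with probability tending to one. Constants $c,C>0$, and those implied by $\lesssim$
and $\asymp$, may depend on $p_0$ and on any fixed bound on $\kappa$. They do not depend on
$N$, $\tau$ or the data.

\section{HOW MUCH THE LAPLACE PREDICTIVE CAN LOSE}
\label{sec:results}

\paragraph{A smooth bimodal density.}
Our first example has two modes, separated by a zero of order four:
\begin{equation}
p_0(u)\propto z^4\exp\Bigl(-\frac1{1-z^2}\Bigr)\mathbf 1\{|z|<1\},\qquad z=4u-2 .
\label{eq:ex1}
\end{equation}

\begin{theorem}\label{thm:smooth}
Let $p_0$ be \eqref{eq:ex1}, let $\K$ be $[0,N^{1/4}]$ or a fixed compact set, and evaluate
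all three predictives at $\hat\theta$. With high probability $\hat\tau\asymp N^{1/14}$,
$\hat\kappa\le C$,
\[
d_H^2(\pP,p_0)+d_H^2(\pM,p_0)\le CN^{-5/7}\qquad\text{and}\qquad\Delta_N\ge c\log N .
\]
Moreover $\frac12\int|\pL-p_0|\to1$ in probability.
\end{theorem}

The Gaussian is centred at a consistent estimate and uses the hyperparameters of the exact
posterior. Its covariance alone causes the failure.

\paragraph{The worst case.}
For $0<\beta\le1/100$ let $l_k\propto k^{-1/(1-\beta)}$ with $\sum_{k\ge1}l_k=1/4$. Starting
at $1/4$, place intervals $S_1,I_1,S_2,I_2,\dots$ side by side with $|S_k|=|I_k|=l_k$. Our
second example is uniform on every other interval:
\begin{equation}
p_0=4\cdot\mathbf 1_S,\qquad S=\bigcup\nolimits_kS_k .
\label{eq:ex2}
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $\K$ be a fixed compact set and evaluate the predictives at $\hat\theta$.
\begin{itemize}
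\setlength\itemsep{0pt}
\item[(i)] For every bounded density $p_0$, $\Delta_N\le CN^{3/5}$ with high probability.
\item[(ii)] For the density \eqref{eq:ex2}, with high probability
\[
d_H^2(\pP,p_0)+d_H^2(\pM,p_0)\le CN^{-\beta/(1+\beta)}\qquad\text{and}\qquad
\Delta_N\ge N^{3/5-3\beta}.
\]
\end{itemize}
\end{theorem}

Since $\beta$ can be arbitrarily small, the exponent $3/5$ is sharp. In both theorems the
density does not depend on $N$, and the loss occurs at all but a vanishing fraction of test
points.

\section{WHY IT FAILS}
\label{sec:why}

The theorems follow from three propositions. We outline the reasons for each here and give
the proofs in the appendices.

\subsection{The prior scale limits the damage}

\begin{proposition}\label{prop:cost}
For every data set, every $\theta$ and every $u\in[0,1]$, with an absolute constant $C$,
\[
e^{-C(1+\tau^{2/5})}\le\pL(u)/\pM(u)\le e^{C\tau^2}.
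\]
\end{proposition}

The lower bound holds because $W$ oscillates by at most $r$ with probability at least
$\exp\{-C-C(\tau/r)^{2/3}\}$, and such draws lose at most $r$ nats (Appendix~\ref{app:gauss}).
The upper bound shows that a data-free region is not enough for Theorem~\ref{thm:smooth}.
While $\tau$ is bounded, $\pL$ is at most a constant times $\pM$.

\subsection{Zeros of the density drive the scale to infinity}

\begin{proposition}\label{prop:eb}
(i) Put $n=N^{2/7}$ in the setting of Theorem~\ref{thm:smooth}, and $n=N^{1/(1+\beta)}$ in
that of Theorem~\ref{thm:sharp}(ii). With high probability $\hat\tau\asymp n^2/\sqrt N$,
$\hat\kappa\le C$, and $d_H^2(\pP,p_0)+d_H^2(\pM,p_0)\le Cn/N$ at $\hat\theta$.

(ii) If $p_0$ is bounded and $\K$ is a fixed compact set, then $\hat\tau\le CN^{3/2}$ with
high probability.
\end{proposition}

The log marginal likelihood pays about $(N\tau^2)^{1/4}$ for flexibility. To follow the zero
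of \eqref{eq:ex1} down to a scale $h$ it pays about $h^{-3}/\tau^2$, and the remaining misfit
costs $Nh^5$. The three terms balance at $\tau=N^{1/14}$ (Appendix~\ref{app:eb}). This choice
suits the exact posterior. But the prior is stationary, so the same large scale applies
where there are no data.

\subsection{A large scale empties the support}

\begin{proposition}\label{prop:fail}
Fix $\kappa_0$. With high probability the following hold simultaneously for all
$\kappa\le\kappa_0$ and all $\tau$ in the stated range. In each case $V$ is a set, possibly
depending on $\theta$ and the data, with $P_0(V)=1-o(1)$ uniformly.
\begin{itemize}
\setlength\itemsep{0pt}
\item[(i)] For \eqref{eq:ex1} and $L^{a_0}\le\tau\le N^{1/4}$, where $a_0$ is a large
constant, $\int_V\pL\le\tau^{-c}$.
\item[(ii)] For \eqref{eq:ex2} and $N^{3/2-2\beta}\le\tau\le N^{3/2}$,
$\int_V\pL\le\exp(-cN^{3/5-2\beta})$.
\end{itemize}
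\end{proposition}

Consider \eqref{eq:ex1} at a distance $\delta$ beyond the largest observation, and ignore
logarithms. The mode has fallen by at most $\tau^{2/3}\delta+\tau\delta^2$. Yet $e^f$ is so
small that the Hessian is essentially the prior precision, so $W$ fluctuates by
$\tau\delta^{3/2}$. The fluctuation is larger than the fall when
$\tau^{-2/3}\ll\delta\ll1$. Each dyadic scale in this range thus gives a draw a new chance to
rise far above the fitted density. This resembles the polynomial decay of the probability
that integrated Brownian motion stays below a level \citep{sinai}. In \eqref{eq:ex2} the
chances come from almost $\tau^{2/5}$ gaps of length $\tau^{-2/5}$, which matches
Proposition~\ref{prop:cost}. Most of the proof consists of controlling the mode where data
are sparse (Appendices~\ref{app:mode} and~\ref{app:fail}).

\section{DISCUSSION}

For the model studied here, the predictive case that \citet{pjb} make for sampling holds at
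convergence, and in a stronger form than a constant gap. The Laplace predictive can
deteriorate as data accumulate. For bounded densities and length scales bounded below, the
largest possible exponent of its loss is $3/5$. By Proposition~\ref{prop:fail}(i), the
failure on the smooth example does not rely on locating the maximiser precisely. On the
other hand, the density at the mode is consistent in both examples, so our results count
against Laplace averaging and not against deterministic fits in general.

We treat one smoothness, a fixed response scale, an exact normaliser and no covariates. The
series \eqref{eq:prior} is untruncated, and we have not determined how many modes would
suffice. We do not analyse importance-sampling corrections of $\pL$. The sharp exponent is
proved only for length scales bounded below. Finally, the results are asymptotic and
$N^{1/14}$ grows slowly, so they do not account numerically for the $0.12$ nats that
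\citet{pjb} observed with a different kernel.

\appendix

\section{GAUSSIAN ESTIMATES}
\label{app:gauss}

The variance of a linear functional of a centred Gaussian process is the supremum of its
square over the Cameron--Martin unit ball $\mathbb B$. We use this throughout, together
with four published results.
\begin{itemize}
\setlength\itemsep{0pt}
\item[(F1)] For centred jointly Gaussian variables,
$\Pr(|X_i|\le c_i\ \forall i)\ge\prod_i\Pr(|X_i|\le c_i)$ \citep{sidak}.
\item[(F2)] A centred Gaussian measure satisfies
$\Pi(B+r\mathbb B)\ge\Phi(\Phi^{-1}(\Pi(B))+r)$, with $\Phi$ the normal distribution function
\citep{borell}. In its concentration form, a seminorm $F$ with $F\le s$ on $\mathbb B$ has
$\Pi(F\ge\E F+r)\le e^{-r^2/(2s^2)}$.
\item[(F3)] For $\varepsilon\le r$, the set $\{v:\bar v=0,\lVert v''\rVert_2\le r\}$ is
covered by $\exp(C\sqrt{r/\varepsilon})$ sup-norm balls of radius $\varepsilon$ \citep{bs}.
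\item[(F4)] If $\lVert g-\tilde g\rVert_\infty\le1$ then
$d_H(p_g,p_{\tilde g})\le2\lVert g-\tilde g\rVert_\infty$ \citep[Lemma~3.1]{vz}. If
$d_H(p_1,p_0)=r$, there is a test of $p_0$ against $\{p:d_H(p,p_1)<r/2\}$ with both errors at
most $e^{-Nr^2/8}$ \citep[Appendix~D]{gv}.
\end{itemize}

\begin{lemma}\label{lem:small}
Let $X$ be $W$ or a draw from $\Pi_\theta$, and $\osc X=\max_\T X-\min_\T X$. For all $r>0$
and $\kappa\ge0$, $\Pr(\osc X\le r)\ge\exp\{-C(1+(\tau/r)^{2/3})\}$.
\end{lemma}
\begin{proof}
Expand $X-X(0)$ in the Faber--Schauder basis of $[0,2]$. Level $j\ge0$ has $2^j$
coefficients, each half a second difference with step $2^{-j}$. Since
$\lVert v''\rVert_2\le\tau$ on $\mathbb B$, each has standard deviation at most
$\tau2^{-3j/2}$. Let $j_0\ge0$ be the first level where this is at most $r$. If all
coefficients at each level $j$ have modulus at most $r2^{-|j-j_0|}/6$, then $\osc X\le r$.
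The negative log-probability of one such constraint is at most $C(1+j_0-j)$ for $j\le j_0$,
and at most $C\exp(-c2^{j-j_0})$ for $j>j_0$. These sum over all coefficients to at most
$C2^{j_0}$, and (F1) applies.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:cost}.}
We have $\pL(u)/\pM(u)=\E[e^{W(u)}/\int\pM e^W]$. This is at least $e^{-r}\Pr(\osc W\le r)$,
and we take $r=\tau^{2/5}$ in Lemma~\ref{lem:small}. By Jensen's inequality it is at most
$\E\exp\{W(u)-\int\pM W\}$. The exponent has variance at most $C\tau^2$, because
$\osc v\lesssim\lVert v''\rVert_2$ on $\T$. \qed

\begin{lemma}\label{lem:anti}
Split $[0,1]$ into $M\ge\max(\kappa,2)$ equal bins $B_i$. For real numbers $c_i$,
$\varepsilon>0$ and $K\ge4$,
\[
\Pi_\theta\bigl(|\log P_g(B_i)-c_i|\le\varepsilon\text{ for at least $K$ bins}\bigr)
\le2^M(C\varepsilon M^{3/2}/\tau)^{K/4}.
\]
\end{lemma}
\begin{proof}
On this event some $\lceil K/2\rceil$ pairwise non-adjacent bins satisfy the inequality.
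There are at most $2^M$ such families; fix one. Take smooth bumps $v_i$ at scale $1/M$, with
disjoint supports and $v_i=1$ on $B_i$. Then $Q(\sum x_iv_i)\le CM^3|x|^2$. Hence, modulo
constants, $g$ has the law of $\sum t_iv_i$ plus an independent Gaussian remainder, where the
$t_i$ are independent centred normals of variance $\tau^2/(CM^3)$. Given the remainder,
$\log P_g(B_i)-\log P_g(B_j)=t_i-t_j+\mathrm{const}$. Given also one $t_j$, each of the other
$\lceil K/2\rceil-1\ge K/4$ variables must lie in an interval of length $4\varepsilon$.
\end{proof}

\section{THE MODE}
\label{app:mode}

From now on $N$ is large and $N^{-1}\le\tau\le N^2$. In this appendix and the next
$\kappa\le\kappa_0$, except in Lemma~\ref{lem:basic}(a), which holds for every $\kappa$. Write
$\#(I)$ for the number of observations in $I$, $\En(I)=\int_If''^2$ and $D=\sup_\T|f|$. The
Euler--Lagrange equation of \eqref{eq:mode} is
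\begin{equation}
Q(f,v)/\tau^2=\sum_iv(U_i)-\int_0^1e^fv,\qquad v\in H^2(\T).
\label{eq:el}
\end{equation}
On $(0,1)$, as an identity of measures, it reads
\begin{equation}
f''''=2\kappa^2f''-\kappa^4(f-\bar f)+\tau^2\Bigl(\sum_i\delta_{U_i}-e^f\Bigr).
\label{eq:ode}
\end{equation}

\begin{lemma}\label{lem:basic}
(a) $f\le5L$ on $[0,1]$, $\sum_if(U_i)\ge0$, $Q(f)\le10\tau^2NL$ and
$D\lesssim L+\tau\sqrt{NL}$.

(b) If $I\subset[0,1]$ is an interval of length $w$ with middle third $I^\circ$, then
\[
\int_Ie^f\ge\#(I^\circ)-C\tau^{-2}\min\bigl\{Dw^{-3},\ w^{-3/2}\En(I)^{1/2}+wD\bigr\}.
\]

(c) Let $I$ be an arc whose $w$-neighbourhood $I^w$ is a proper arc, and let
$D_0\ge\sup_{\T\setminus I}|f|$. Then
\[
\En(I)\lesssim\tau^2\bigl(1+L\,\#(I^w)\bigr)+w^{-3}D_0^2+DD_0 .
\]
\end{lemma}
\begin{proof}
(a) Let $B=\max_{[0,1]}f$, so $B\ge L$. Comparing $f$ with the constant $L$ in
\eqref{eq:mode} gives $Q(f)\le2\tau^2\sum_i(f(U_i)-L)\le2\tau^2NB$. Since
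$\lVert f'\rVert_\infty^2\le2Q(f)$ and
$N=\int_0^1e^f\ge e^{B-1}\min\{1/2,1/\lVert f'\rVert_\infty\}$, we get
$e^B\lesssim N^{7/2}\sqrt B$. Thus $B\le5L$, and the other claims follow.

(b) In \eqref{eq:el} take a smooth bump $0\le v\le1$ at scale $w$, supported in $I$ and equal
to one on $I^\circ$. Moving all derivatives onto $v$ gives $|Q(f,v)|\lesssim Dw^{-3}$. Using
$\int f'v'=-\int f''v$ and Cauchy--Schwarz gives the other bound.

(c) This is a Caccioppoli estimate. Let $\rho$ be the fourth power of a smooth cutoff that
equals one on $I$ and vanishes outside $I^w$, so $|\rho^{(j)}|\lesssim w^{-j}$ and
$\rho''^2\lesssim\rho w^{-4}$. For $v=\rho f$ the right side of \eqref{eq:el} is at most
$5L\,\#(I^w)+1$. On the left, integration by parts gives
\begin{align*}
\int f''(\rho f)''&=\int\rho f''^2+2\rho''ff''-\tfrac12\rho''''f^2
\ge\tfrac12\int\rho f''^2-Cw^{-3}D_0^2,\\
\int f'(\rho f)'&=\int\rho f'^2-\tfrac12\rho''f^2\ge-Cw^{-1}D_0^2 .
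\end{align*}
Finally, $(\int\rho f)^2\le2\int\rho f^2$ and
$\bar f=\frac12\int\rho f+\frac12\int(1-\rho)f$ give $\int\rho f(f-\bar f)\ge-2DD_0$.
\end{proof}

The next lemma limits how fast the mode can fall. Part (a) is a version of the inequality of
\citet{glaeser} for nonnegative functions.

\begin{lemma}\label{lem:depth}
Suppose $f(x)\ge0$, $[x-\lambda,x+3\lambda]\subset[0,1]$ and
$\En([x-\lambda,x+3\lambda])\le\En_0$. Put $\Gamma=(\En_0L)^{1/3}+L/\lambda$.

(a) $|f'(y)|\lesssim\Gamma$ at every $y\in[x,x+2\lambda]$ with $f(y)\ge-5L$.

(b) For $0<t\le\lambda$,
\[
-f(x+t)\lesssim L+t\Gamma+t^2\bigl(\lambda^2D+\gamma\sqrt{\En_0/\lambda}\bigr),
\]
where $\gamma=\lambda^2$ if $f\ge0$ somewhere in $[x+t,x+2\lambda]$, and $\gamma=1$ otherwise.
\end{lemma}
\begin{proof}
(a) For $0<r\le\lambda$ and a suitable sign,
$5L\ge f(y\pm r)\ge-5L+r|f'(y)|-r^{3/2}\En_0^{1/2}$. Take
$r=\min\{\lambda,(L^2/\En_0)^{1/3}\}$.

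(b) Let $y=x+t$ and assume $f(y)<-5L$. Let $(a,b)$ be the component of
$\{f<-5L\}\cap(x,x+2\lambda)$ containing $y$, so $f(a)=-5L$. On $(a,b)$ we have
$\tau^2e^f\le1$, and \eqref{eq:ode} gives $f''''\ge-C(1+|f''|+D)$. Write
$f(y)=P(y)+\int\mathcal G(y,s)f''''(ds)$. Here $P$ is the cubic matching $f$ and $f'$ at $a$
and $b$, and $\mathcal G$ is the clamped Green function. On the unit interval $\mathcal G$ is
symmetric and equals $y^2(1-s)^2(3s-y-2sy)/6$ for $y\le s$. Hence on $(a,b)$ we have
$0\le\mathcal G(y,s)\le(y-a)^2(b-a)$, and the integral is at least
$-Ct^2\lambda^2(1+D+\sqrt{\En_0/\lambda})$.

If $f(b)=-5L$, which holds whenever $f\ge0$ somewhere in $[y,x+2\lambda]$, then (a) applies
at both ends and $P(y)\ge-5L-Ct\Gamma$. Otherwise $b=x+2\lambda$ and $b-a\ge\lambda$. The
value and slope of $f$ at $b$ then differ from those of its tangent at $a$ by
$O(\lambda^{3/2}\En_0^{1/2})$ and $O(\lambda^{1/2}\En_0^{1/2})$. This gives
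$P(y)\ge-5L-Ct\Gamma-Ct^2\sqrt{\En_0/\lambda}$.
\end{proof}

The mode must still fall far enough to remove the likelihood's contribution to the Hessian.

\begin{lemma}\label{lem:low}
Let $I\subset[0,1]$ be an open interval of length $\delta$ with $\#(I)=0$ and
$\delta^4D+\delta^{7/2}\En(I)^{1/2}\le1$. Then $\tau^2e^f\le C\delta^{-4}$ on a subinterval
of length $\delta/10$.
\end{lemma}
\begin{proof}
Let $r$ be the fourfold integral of $2\kappa^2f''-\kappa^4(f-\bar f)$ from the left end $x$
of $I$. By assumption $|r|\le C$ on $I$. For a small constant $c$, \eqref{eq:ode} shows that
$F(s)=(f-r)(x+\delta s)+\log(c\tau^2\delta^4)$ satisfies $F''''\le-e^F$ on $(0,1)$. By
Rolle's theorem $F$ takes each value at most four times, so $\{j<F<j+1\}$ has at most nine
components. On a component of length $l$, the fourth difference of $F$ with step $l/4$ lies
between $-8$ and $-(l/4)^4e^j$. Thus $l\lesssim e^{-j/4}$. Summing over integers $j\ge j_0$
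gives $|\{F\ge j_0\}|\le1/2$ for an absolute constant $j_0$. The set $\{F<j_0\}$ has at most
five components, so one has length at least $1/10$.
\end{proof}

Where the mode has mass, the Laplace fluctuations are small.

\begin{lemma}\label{lem:pin}
Let $[u-w,u+w]\subset[0,1]$, and suppose $e^f$ has integral at least one over each half. Then
$v(u)^2\lesssim\int_{u-w}^{u+w}(e^fv^2+w^3v''^2)$ for all $v\in H^2(\T)$. In particular
$\Var W(u)\lesssim1+\tau^2w^3$.
\end{lemma}
\begin{proof}
Some mixture $q$ of the normalised restrictions of $e^f$ to the two halves has mean $u$, and
$q\le e^f$. Then $(\int qv)^2\le\int e^fv^2$, and Taylor's formula at $u$ gives
$(v(u)-\int qv)^2\le w^3\int v''^2$.
\end{proof}

\section{LOSS OF MASS}
\label{app:fail}

\begin{lemma}\label{lem:crit}
Let $J_1,\dots,J_G\subset[0,1]$ be disjoint open intervals without observations, of lengths
$\delta_j\ge1/N$, and let $r_j=\tau\delta_j^{3/2}\ge R$. Suppose that
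\begin{itemize}
\setlength\itemsep{0pt}
\item[(C1)] $\delta_j^4D+\delta_j^{7/2}\En(J_j)^{1/2}\le1$ for every $j$;
\item[(C2)] $f\ge-r_j/2$ on $J_j$ for every $j$;
\item[(C3)] $\sum_jr_j^{-2}\sup_{J_j}v^2\le C_*\lVert v\rVert_f^2$ for every $v\in H^2(\T)$.
\end{itemize}
Then $V=\{u\in[0,1]:\Var W(u)\le R/2\}$ satisfies $\int_V\pL\le2e^{-cG}+N^2e^{-R/4}$, with
$c$ depending only on $C_*$ and $\kappa_0$.
\end{lemma}
\begin{proof}
Let $X_j$ be the average of $W/r_j$ over $J_j$. By (C3) the covariance matrix of $X$ is at
most $C_*$ times the identity. By (C1) and Lemma~\ref{lem:low} there is a bump $v_j$,
supported in $J_j$ and of average one there, with
$\int e^fv_j^2\lesssim\tau^{-2}\delta_j^{-3}$ and
$\int v_j''^2+v_j'^2+v_j^2\lesssim\delta_j^{-3}$. Hence
$\lVert\sum_jx_jr_jv_j\rVert_f\lesssim|x|$, which gives $\Var(x^\top X)\ge c_1^2|x|^2$ for a
constant $c_1>0$.

We may therefore write $X=c_1Z+Y$ in law, with $Z$ standard normal and $Y$ an independent
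centred Gaussian vector. Except with probability $e^{-G/2}$ we have $|Y|^2\le4C_*G$, and then
$Y_j\ge-\sqrt{8C_*}$ for at least half of the indices. So
\[
\Pr\Bigl(\max_jX_j<1\Bigr)\le e^{-G/2}+\Phi\bigl((1+\sqrt{8C_*})/c_1\bigr)^{G/2}\le2e^{-cG}.
\]
If some $X_j\ge1$, then (C2) and Jensen's inequality give
$\int_0^1e^{f+W}\ge\delta_je^{r_j/2}\ge e^{R/2}/N$. Therefore
$\int_V\pL\le2e^{-cG}+Ne^{-R/2}\int_Ve^f\,\E e^W$, and the last integral is at most
$Ne^{R/4}$.
\end{proof}

We work on the event $\Omega$ that every interval $I$ satisfies
\begin{equation}
\tfrac12NP_0(I)-CL\le\#(I)\le2NP_0(I)+CL .
\label{eq:counts}
\end{equation}
It has high probability for any $p_0$, by Chernoff's bound for the $O(N^2)$ intervals whose
ends are $j/N$-quantiles of $P_0$. The rest of this appendix is deterministic.

\paragraph{Proof of Proposition~\ref{prop:fail}(i).}
We write $\Lambda$ for a factor $CL^C$ that may change from line to line and does not depend
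on $a_0$. Extend $p_0$ by zero to $\T$. From \eqref{eq:ex1},
\begin{equation}
p_0\asymp z^4\ \text{ for }|z|\le\tfrac12,\qquad
|p_0^{(j)}|\lesssim L^{2j}(p_0+1/N)\ \text{ for }|z|\ge\tfrac14,\ j=1,2 .
\label{eq:reg}
\end{equation}
Let $\nu(u,w)=\int_{u-w}^{u+w}(Np_0+1)$, $w_0=L^{-2}$ and $w_1=L^{-5}$. By \eqref{eq:reg},
$\nu$ is doubling: $\nu(u,2w)\le C\nu(u,w)$ for all $u$ and $w\le10w_0$.

\emph{Step 1: the mode where data are dense.}
Put $k(w)=a(L+D\tau^{-2}w^{-3})$ for a large constant $a$. Call $u$ \emph{dense} if
$\nu(u,w_1)\ge k(w_1)$. A dense point lies within $w_1$ of $[1/4,3/4]$, and by continuity it
has a scale $w\le w_1$ with $\nu(u,w)=k(w)$. By doubling, \eqref{eq:counts} and
Lemma~\ref{lem:basic}(b), $e^f$ has integral at least one over each half of $[u-w,u+w]$ once
$a$ is large. Each half thus contains a point where $0\le f\le5L$. Linear interpolation gives
$f(u)^2\lesssim L^2+w^3\En([u-w,u+w])$.

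Apply Lemma~\ref{lem:basic}(c) to this interval, with margin $L^3w$ and $D_0=D$. By doubling
the enlarged interval holds at most $\Lambda k(w)$ observations. Hence the supremum $D_1$ of
$|f|$ over dense points satisfies
\begin{equation}
D_1^2\le\Lambda(\tau^2+D)+CL^{-9}D^2 .
\label{eq:dense}
\end{equation}

\emph{Step 2: $D\le\Lambda\tau$.}
By Lemma~\ref{lem:basic}(a), $k(w_1)\le\Lambda\sqrt N$, so every point with $|z|\le0.9$ is
dense. As $p_0$ is nonincreasing in $|z|$ for $|z|\ge2^{-1/2}$, the dense points form a closed
interval. Let $I$ be the complementary arc. On its closure $\nu(\cdot,w_1)\le k(w_1)$, so
covering and doubling give $\#(I^{w_0})\le\Lambda k(w_1)$. Lemma~\ref{lem:basic}(c) with
$D_0=D_1$ yields
\[
\En(I)\le\Lambda(\tau^2+D)+CL^6D_1^2+CDD_1 .
\]
Interpolating between the ends of $I$ gives $D\le D_1+C\En(I)^{1/2}$. Absorbing the term
$DD_1$ and using \eqref{eq:dense}, we find $D^2\le\Lambda(\tau^2+D)+CL^{-3}D^2$. Thus
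$D\le\Lambda\tau$.

\emph{Step 3: the largest observation.}
Let $U^*=\max_{1\le i\le N}U_i$. There are no observations in $(U^*,U^*+w_0]$, so
\eqref{eq:counts} and doubling leave $O(L)$ observations within $8w_0$ of $U^*$. By
Lemma~\ref{lem:basic}(c) and Step~2, $\En([U^*-4w_0,U^*+4w_0])\le\En_0$ for some
$\En_0\in[\tau^2,\Lambda\tau^2]$. By Lemma~\ref{lem:basic}(b), an interval centred at $U^*$ of
length $w=\Lambda\tau^{-2/3}$ has $\int e^f\ge1/2$. It contains a point $x$ with
$e^{f(x)}\ge1/(2w)\ge1$.

Apply Lemma~\ref{lem:depth} at $x$ with $\lambda=w_0$, so that
$\tau^{2/3}\le\Gamma\le\Lambda\tau^{2/3}$. By part (a), $f\ge f(x)-1$ on $[x,x+s]$ with
$s=c/\Gamma$. There $e^f\ge1/(\Lambda s)$, and the Sobolev inequality on this interval gives
\begin{equation}
v(x)^2+s^2v'(x)^2\lesssim\int_x^{x+s}\bigl(s^{-1}v^2+s^3v''^2\bigr)
\le\Lambda\lVert v\rVert_f^2 .
\label{eq:jet}
\end{equation}

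\emph{Step 4: conclusion.}
Let $\delta_j$ run over the powers of two in $[\tau^{-1/2},\tau^{-1/3}]$, and put
$J_j=(x+\delta_j,x+2\delta_j)$ and $R=\tau^{1/4}$. Then $G\asymp\log\tau$. For large $a_0$ we
have $w<\delta_j\le w_0/2$, so these intervals contain no observations. The left side of
(C1) is at most $\Lambda\tau^{-1/6}$. By Lemma~\ref{lem:depth}(b), on $J_j$,
\[
-f\le\Lambda(1+\tau^{2/3}\delta_j+\tau\delta_j^2)\le\Lambda\tau^{-1/12}r_j .
\]
So (C1) and (C2) hold for large $a_0$. By \eqref{eq:jet} and Taylor's formula,
\[
r_j^{-1}\sup_{J_j}|v|\le\Lambda\tau^{-1/12}\lVert v\rVert_f
+2\tau^{-1}\delta_j^{-1/2}\int_x^{x+2\delta_j}|v''| .
\]
The square of the last term is at most
$C\tau^{-2}\int_{2\delta_j}^{4\delta_j}(t^{-1}\int_x^{x+t}|v''|)^2dt$. Summing over $j$ and
applying Hardy's inequality gives (C3).

It remains to bound $P_0(V)$. Let $p_0(u)\ge1/L$ and take $w=N^{-1/5}$. For each half of
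$[u-w,u+w]$, the count in Lemma~\ref{lem:basic}(b) is at least $cN^{4/5}/L$ and the error is
at most $\Lambda N^{3/5}$. Lemma~\ref{lem:pin} gives $\Var W(u)\le C$, so $u\in V$. Hence
$P_0(V)\to1$, and Lemma~\ref{lem:crit} gives $\int_V\pL\le\tau^{-c}$. \qed

\paragraph{Proof of Proposition~\ref{prop:fail}(ii).}
Put $\delta=\tau^{-2/5}\in[N^{-3/5},N^{-3/5+\beta}]$ and $R=\tau\delta^{3/2}=1/\delta$. The
number of gaps $I_k$ with $\delta\le l_k\le2\delta$ is
$G\asymp\delta^{\beta-1}\ge N^{3/5-2\beta}$. By Lemma~\ref{lem:basic}(a),
$D+\En(\T)^{1/2}\lesssim\tau\sqrt{NL}$. For these gaps the left side of (C1) is therefore
$O(\delta\sqrt{NL})=o(1)$. So is the error term of Lemma~\ref{lem:basic}(b) on the adjacent
intervals $S_k$ and $S_{k+1}$. By \eqref{eq:counts}, $e^f$ has integral at least one over
each of them.

Apply Lemma~\ref{lem:pin} with $w=4\delta$ at the points of $I_k$. The neighbourhoods of
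different gaps have bounded overlap, so
$\sum_k\sup_{I_k}v^2\lesssim\int_0^1e^fv^2+\delta^3\int v''^2\le R^2\lVert v\rVert_f^2$. This
is (C3).

For (C2), choose $x\in S_k$ with $f(x)\ge0$ and take $\lambda=6\delta$ in
Lemma~\ref{lem:depth}. The windows again have bounded overlap, so for at least half of the
gaps we can take $\En_0=C\tau^2NL/G$. Keep only those gaps. Since $f\ge0$ somewhere in
$S_{k+1}$, the lemma applies on $I_k$ with $\gamma=\lambda^2$ and gives
\[
-f\lesssim L+\delta(\tau^2NL^2/G)^{1/3}=L+R\bigl(NL^2/(GR)\bigr)^{1/3}=o(R),
\]
because $GR\gtrsim N^{6/5-3\beta}$.

Finally take $w=N^{-5/6}$. Outside a subset of $S$ of measure $O(w^\beta+w\sqrt NL)=o(1)$, the
interval $[u-w,u+w]$ lies in $S$ and has $\En\le\tau^2\sqrt N$, by Markov's inequality. For
each of its halves, the count in Lemma~\ref{lem:basic}(b) is at least $cN^{1/6}$ and the
error is $O(N^{2\beta})$. Lemma~\ref{lem:pin} gives $\Var W(u)\lesssim\sqrt N=o(R)$. So
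$P_0(V)\to1$, and Lemma~\ref{lem:crit} completes the proof. \qed

\section{THE MARGINAL LIKELIHOOD}
\label{app:eb}

We follow the strategy of \citet{rs}: bound the marginal likelihood below at one
hyperparameter, and above elsewhere by tests and prior mass. Their results for
log-density priors assume that $\log p_0$ is bounded, so we give the argument in full.

\paragraph{A variational bound.}
For $g_0\in H^2(\T)$ let $q$ be the law of $g_0-\bar g_0$ plus the series \eqref{eq:prior}
with $A_k^2$ replaced by $s_k^2=A_k^2/(1+NA_k^2)$. Under $q$ the variance of $g(u)$ is
$\sum_ks_k^2$ at every $u$. Jensen's inequality gives
\begin{equation}
\E_q\LL(g)\ge\LL(g_0)-\tfrac N2\textstyle\sum_ks_k^2,\qquad
\E_q\KL(p_{g_0}\Vert p_g)\le\tfrac12\sum_ks_k^2 .
\label{eq:jensen}
\end{equation}
Also $\KL(q\Vert\Pi_\theta)\le Q(g_0)/(2\tau^2)+\sum_k\log(1+NA_k^2)$, and
$N\sum_ks_k^2\le\sum_k\log(1+NA_k^2)\lesssim(N\tau^2)^{1/4}$ uniformly in $\kappa$. With
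$\Pi_\theta^N$ the posterior,
\begin{equation}
\log m(\theta)-\KL(q\Vert\Pi_\theta^N)=\E_q\LL-\KL(q\Vert\Pi_\theta)
\ge\LL(g_0)-\frac{Q(g_0)}{2\tau^2}-C(N\tau^2)^{1/4}.
\label{eq:elbo}
\end{equation}
In the other direction, concavity gives $\LL(g)\le\LL(f)+\psi(g-f)$, where $\psi(v)$ is the
right side of \eqref{eq:el}. By \eqref{eq:el}, $\psi(g)$ is centred normal under the prior
with variance $\psi(f)=Q(f)/\tau^2$. Hence
\begin{equation}
\log m(\theta)\le\LL(f)-Q(f)/(2\tau^2).
\label{eq:upper}
\end{equation}

\paragraph{Reduction to a grid.}
The variable $\Xi=\sum_k(|\xi_k|+|\xi_k'|)/k^2$ is sub-Gaussian. We have
$|\LL|\le2N\tau\Xi$ and, at fixed $\xi,\xi'$, $|\nabla_\theta\LL|\lesssim N(1+\tau)\Xi$. By
Jensen's inequality the posterior mean of $\Xi$ is at most
$\log\E e^{(1+2N\tau)\Xi}+2N\tau\E\Xi\lesssim(1+N\tau)^2$. Fisher's identity then shows that
$\log m$ is $N^C$-Lipschitz in $\theta$ for every data set. The same holds for $\log\pP(u)$,
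since $\pP(u)$ is a ratio of two marginal likelihoods.

Fix a grid in $\Theta_N$ of polynomial size and sufficiently small polynomial mesh. At the
grid point $\theta'=(\tau',\kappa')$ nearest to $\hat\theta$, the values of $\log m$ and
$\log\pP(u)$ are within $1/N$ of those at $\hat\theta$. By Lemma~\ref{lem:basic}(a), so is
$Q(f)/\tau^2$ when $f$ is held at the mode for $\hat\theta$. If $n$ is at least a positive
power of $N$, Markov's inequality shows that any family of nonnegative statistics satisfies
\begin{equation}
Y_\theta\le e^n\,\E Y_\theta\quad\text{at all grid points, with high probability.}
\label{eq:markov}
\end{equation}

\paragraph{Two properties of the examples.}
Let $n$ be as in Proposition~\ref{prop:eb}(i) and $\tau_N=n^2/\sqrt N$. Then $n=o(N)$ and
$\max\K\le n$. A \emph{dip} of width $w$ and mass $\mu$ is an interval of length at most $w$
that contains three equally long, equally spaced intervals $J_-,J_0,J_+$, in this order, with
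$P_0(J_\pm)\ge\mu$ and $P_0(J_0)\le\mu/16$. Both examples satisfy the following.
\begin{itemize}
\setlength\itemsep{0pt}
\item[(A1)] Some $g_0$ has $e^{g_0}\ge p_0$, $\int_0^1e^{g_0}\le1+Cn/N$ and
$\int_\T g_0''^2\le C\tau_N^2n$.
\item[(A2)] For each constant $b$ there are, for large $N$, $G$ disjoint dips of width $w$
and mass $\mu$ with $NG\mu\ge bn$, $G/(\tau_N^2w^3)\ge c_bn$ and $\tau_N^2w^3\to0$, where
$c_b>0$.
\end{itemize}

For \eqref{eq:ex1} put $h=N^{-1/7}$, so $h^5=n/N$ and $h^{-3}=\tau_N^2n$. Let $\chi$ be a
smooth cutoff equal to one on $[-1,1]$ and zero outside $[-2,2]$, and take
$g_0=\log(p_0+h^4\chi(z/h)+1/N)$. By \eqref{eq:ex1} and \eqref{eq:reg},
$|g_0''|\lesssim(h+|z|)^{-2}+L^4$, which gives (A1). For (A2), take $G=1$ and three adjacent
intervals of length $ah$, the middle one centred at $1/2$, with $a$ a large constant. The
ratio of an outer mass to the middle one tends to $121$, and $\mu\asymp(ah)^5$. Here $w=3ah$,
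so in addition
\begin{equation}
\tau_N^2w=3a .
\label{eq:tw}
\end{equation}

For \eqref{eq:ex2} put $h=1/n$, so $h^\beta=n/N$ and $h^{\beta-4}=\tau_N^2n$. Let $d$ be the
distance to $S$ in $\T$. Take for $g_0$ the convolution of $\log4-2\log(1+(d-h)_+/h)$ with a
smooth probability kernel at scale $h$, supported in $[-h,h]$. Then $g_0=\log4$ on $S$. Off
$S$, both $e^{g_0}$ and $h^4g_0''^2$ are $O((1+d/h)^{-2})$. The integral of this bound is
$O(h+\sum_k\min(l_k,h))=O(h^\beta)$, which gives (A1). For (A2), use the even $k$ with
$ah\le l_k\le2ah$. Let $J_0$ be the middle half of $I_k$ and $J_\pm=J_0\pm l_k$, which lie in
$S$ for large $N$. Then $G\asymp(ah)^{\beta-1}$, $w=5ah$ and $\mu=2ah$, and we take $a$ large.

\paragraph{Proof of Proposition~\ref{prop:eb}(i).}
Let $Z(\theta,B)=\int_Be^{\LL}d\Pi_\theta/\prod_ip_0(U_i)$, and let $Z(\theta)$ be its value
on the whole space. For a nonnegative statistic $\phi$,
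$\E[\phi Z(\theta,B)]\le\int_B\E_{P_g^N}\phi\,d\Pi_\theta$.

\emph{Step 1: a lower bound.}
By (A1), $p_{g_0}\ge p_0/(1+Cn/N)$. For bounded $\kappa$ we have
$Q(g_0)\lesssim\int g_0''^2$. So \eqref{eq:elbo} at $(\tau_N,\min\K)$ and the maximality of
$\hat\theta$ give $Z(\theta')\ge e^{-C_0n}$ for a constant $C_0$.

\emph{Step 2: large scales.}
Take $M=\lceil(C_0+1)n\rceil$ equal bins, and write $d_M$ for the Hellinger distance between
binned laws. If $X$ is Poisson with mean $\lambda$, Chernoff's bound gives
$\Pr((\sqrt X-\sqrt\lambda)^2\ge t)\le2e^{-t}$, so
$\E\exp\{(\sqrt X-\sqrt\lambda)^2/2\}\le3$. Multinomial probabilities are at most $e\sqrt N$
times those of independent Poisson counts. For any law $P$, the empirical law $P_N$
therefore satisfies
\[
P^N\bigl(Nd_M^2(P_N,P)>8M\bigr)\le e\sqrt N\,3^Me^{-4M}\le e^{-2M}.
\]
So $\Omega_1=\{Nd_M^2(P_N,P_0)\le8M\}$ has high probability, and by the triangle inequality
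\[
\E[\mathbf 1_{\Omega_1}Z(\theta)]\le e^{-2M}+\Pi_\theta\bigl(Nd_M^2(P_g,P_0)\le32M\bigr).
\]
At least $cM$ bins have $P_0(B_i)\ge c/M$. On the last event, at least half of them satisfy
$|\log P_g(B_i)-\log P_0(B_i)|\le C\sqrt{M/N}$. By Lemma~\ref{lem:anti} its prior probability
is at most $2^M(CM^2/(\tau\sqrt N))^{cM/8}$. This is at most $e^{-2M}$ for $\tau\ge C_1\tau_N$,
with $C_1$ large. By \eqref{eq:markov} and Step~1, $\tau'\le C_1\tau_N$ with high probability.

\emph{Step 3: contraction.}
Let $B_b=\{g:d_H^2(p_g,p_0)>bn/N\}$. We claim that for every constant $a$ there is a constant
$b$ such that, with high probability,
\begin{equation}
Z(\theta,B_b)\le e^{-an}\quad\text{at all grid points with }\tau\le C_1\tau_N .
\label{eq:contract}
\end{equation}
We use the sieve of \citet{vz}. Put $\varepsilon=\sqrt{n/N}$ and
\[
\mathcal F=\{g_1+g_2:\bar g_1=0,\ \lVert g_1''\rVert_2\le a_1\tau_N\sqrt n,\
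\lVert g_2\rVert_\infty\le\varepsilon\}.
\]
Lemma~\ref{lem:small} gives $\Pi_\theta(\lVert g\rVert_\infty\le\varepsilon)\ge e^{-Cn}$. By
(F2), $\Pi_\theta(\mathcal F^c)\le e^{-(a+2)n}$ for large $a_1$. By (F3), $\mathcal F$ is
covered by $\exp(C\sqrt{a_1}\,n)$ balls of radius $2\varepsilon$. For each ball that meets
$B_b$, take the test in (F4) centred at a point of the intersection. For large $b$ their
maximum $\phi$ has both errors at most $e^{-(a+2)n}$ against $\mathcal F\cap B_b$. Thus
$\E[(1-\phi)Z(\theta,B_b)]\le2e^{-(a+2)n}$, and \eqref{eq:markov} gives \eqref{eq:contract}.

\emph{Step 4: the two estimators.}
By Steps 1--3, $\Pi^N_{\theta'}(B_b)\le e^{-(a-C_0)n}$. For $a>C_0$, convexity of $d_H^2$
gives the rate for $\pP$ at $\theta'$, and hence at $\hat\theta$.

Now apply \eqref{eq:elbo} at $\theta'$ with $g_0$ equal to the mode $f$ for $\hat\theta$, and
\eqref{eq:upper} at $\hat\theta$. Since $m(\theta')\le m(\hat\theta)$, this gives
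$\KL(q\Vert\Pi^N_{\theta'})\le C_2n$, with $C_2$ independent of $a$. Hence
\[
q(B_b)\le\frac{C_2n+\log2}{(a-C_0)n}<\frac12
\]
once $a$ is large. Fix such an $a\ge C_0+1$ and the corresponding $b$. By \eqref{eq:jensen}
and $d_H^2\le\KL$, we have $\E_qd_H^2(p_g,\pM)\le Cn/N$. So some $g\notin B_b$ has
$d_H^2(p_g,\pM)\le2Cn/N$, and the rate for $\pM$ follows.

\emph{Step 5: small scales.}
Take the dips of (A2) for the constant $200b$. For a dip $J$ let $\zeta_J(g)$ be the sup-norm
distance on $J$ from $g$ to the affine functions. For affine $g$ the three masses are in
geometric progression, so in general $P_g(J_0)^2\ge e^{-4\zeta_J(g)}P_g(J_-)P_g(J_+)$.

If $g\notin B_b$, at least half of the dips have $\int_J(\sqrt{p_g}-\sqrt{p_0})^2\le\mu/100$.
For these $P_g(J_0)\le0.35^2\mu$ and $P_g(J_\pm)\ge0.9^2\mu$, which forces
$\zeta_J(g)\ge1/2$. Thus the seminorm $F=(\sum_J\zeta_J^2)^{1/2}$ is at least $\sqrt{G/8}$
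outside $B_b$.

For any $s_0\in J$ we have $\zeta_J(g)\le\int_J|g'(s)-g'(s_0)|ds$. It follows that
$F\le\tau w^{3/2}$ on $\mathbb B$ and that $\E F^2\le G\tau^2w^3$ under the prior. For
$\tau\le c\tau_N$ with $c$ small, (F2) and (A2) give
\[
\E Z(\theta,B_b^c)\le\Pi_\theta(B_b^c)\le\exp\{-G/(64\tau^2w^3)\}\le e^{-(C_0+2)n}.
\]
Together with \eqref{eq:markov}, \eqref{eq:contract} and Step~1, this excludes
$\tau'\le c\tau_N$. Hence $\hat\tau\asymp\tau_N$.

\emph{Step 6: the length scale.}
Only \eqref{eq:ex1} with $\K=[0,N^{1/4}]$ needs an argument. From \eqref{eq:prior} and Euler's
product for $\sinh$,
\[
\frac{d\Pi_{\tau,0}}{d\Pi_{\tau,\kappa}}(g)=\Bigl(\frac{\kappa}{\sinh\kappa}\Bigr)^2
\exp\Bigl\{\frac{2\kappa^2\lVert g'\rVert_2^2+\kappa^4\lVert g\rVert_2^2}{2\tau^2}\Bigr\}.
\]
Outside $B_b$, $g$ oscillates by at least one on the dip, so $\lVert g'\rVert_2^2\ge1/w$.
Integrating the display against $\Pi^N_{\theta'}$ gives
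\[
2\ge\frac{m(\hat\theta)}{m(\theta')}\ge\frac{m(\tau',0)}{m(\theta')}
\ge\frac12\exp\Bigl\{\frac{\kappa'^2}{\tau'^2w}-2\kappa'\Bigr\}.
\]
By \eqref{eq:tw} and Step~2, $\tau'^2w\le C$. So $\kappa'$ and $\hat\kappa$ are bounded. \qed

\paragraph{Proof of Proposition~\ref{prop:eb}(ii).}
By \eqref{eq:elbo} with $g_0=0$ and $\tau=1/N$, $m(\theta')\ge e^{-C}$. Take $N$ equal bins.
Since $p_0$ is bounded, the expected number of occupied bins is at least
$\sum_i(1-e^{-NP_0(B_i)})\ge2cN$. By the bounded-differences inequality, the event
$\Omega_2$ that at least $cN$ bins are occupied has high probability. Also
\[
\E[\mathbf 1_{\Omega_2}m(\theta)]\le\lVert p_0\rVert_\infty^N\int P_g^N(\Omega_2)\,d\Pi_\theta .
\]
Fix $\eta<c/4$. Call a bin light if $P_g(B_i)<\eta/N$, heavy if $P_g(B_i)>1/(\eta N)$, and
medium otherwise. At most $\eta N$ bins are heavy. If fewer than $cN/2$ are medium, then
$\Omega_2$ requires $cN/4$ observations in light bins, whose total mass is at most $\eta$. In
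that case $P_g^N(\Omega_2)\le2^N\eta^{cN/4}$. By Lemma~\ref{lem:anti}, the prior probability
of at least $cN/2$ medium bins is at most $2^N(C\log(1/\eta)N^{3/2}/\tau)^{cN/8}$. Choosing
$\eta$ small and then $C_3$ large gives $\E[\mathbf 1_{\Omega_2}m(\theta)]\le e^{-2N}$ for
$\tau\ge C_3N^{3/2}$. Now apply \eqref{eq:markov} with $n=N$. \qed

\section{PROOFS OF THE THEOREMS}

\paragraph{Proof of Theorems~\ref{thm:smooth} and~\ref{thm:sharp}(ii).}
Proposition~\ref{prop:eb}(i) gives the claims about $\hat\theta$, $\pP$ and $\pM$. It also
places $\hat\theta$ in the range of Proposition~\ref{prop:fail}; for \eqref{eq:ex2}, note that
$3/2-2\beta<2/(1+\beta)-1/2<3/2$. So there is a set $V$ with $P_0(V)\to1$ and
$\int_V\pL\le\eta$, where $\eta=N^{-c}$ for \eqref{eq:ex1} and $\eta=\exp(-cN^{3/5-2\beta})$
for \eqref{eq:ex2}. The total variation distance is at least $P_0(V)-\eta\to1$. Moreover
\[
P_0\bigl(V\cap\{\pL\ge\sqrt\eta\,p_0\}\bigr)\le\sqrt\eta,\qquad
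P_0\bigl(\pP\le p_0/4\bigr)\le4d_H^2(\pP,p_0).
\]
Hence $\Delta_N\ge\frac12\log(1/\eta)-\log4$ with high probability. \qed

\paragraph{Proof of Theorem~\ref{thm:sharp}(i).}
Since $P_0(\pP>Np_0)\le1/N$, we have $\log\pP(U_0)\le L+C$ with high probability. By
Propositions~\ref{prop:cost} and~\ref{prop:eb}(ii),
$\log\pL(U_0)\ge\log\pM(U_0)-CN^{3/5}$ with high probability. Put $Y=5L-f$, which is
nonnegative on $[0,1]$, so that $\log\pM=4L-Y$. It suffices to show that
$Y(U_0)\lesssim L^2\sqrt N$ with high probability.

Let $U_i$ be the observation nearest to $U_0$, at distance $d$. The nearest-neighbour
distances of $N+1$ points in $[0,1]$ sum to at most two, so $\E d\le2/N$ by exchangeability.
With high probability, therefore, $d\le L/N$ and the reflected point $2U_i-U_0$ lies in
$[0,1]$. By Lemma~\ref{lem:basic}(a), $\sum_jY(U_j)\le5NL$, so at most $5L\sqrt N$
observations have $Y>\sqrt N$. By \eqref{eq:counts}, the spacings adjacent to them have total
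$P_0$-mass $O(L^2/\sqrt N)$. Thus $Y(U_i)\le\sqrt N$ with high probability. Bounding the
second difference of $Y$ at $U_i$, and using $Q(f)\lesssim N^4L$, we obtain
\[
Y(U_0)\le2Y(U_i)-Y(2U_i-U_0)+d^{3/2}Q(f)^{1/2}\lesssim L^2\sqrt N .
\]
This completes the proof. \qed

\end{document}
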